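# Randomized Robust Pricing in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells over $N$ periods, with discount factor $\delta$, to a customer whose arrival period is unknown and whose valuation is only known to lie in $[a,1]$. The minimax regret of this problem is known for deterministic price paths, and the value of randomization has been posed as an open question. We let the seller commit to a random path whose realization nature does not observe. For myopic customers and fixed $a$, we prove that as $\delta\to1$, uniformly in $N$, the minimax regret is
$$\max\{\delta^{N-1}B,\ (c^*+o(1))(1-\delta)^{1/3}\}.$$
Here $B$ is the one-period randomized regret and $c^*$ is the value of a scheduling problem, which we determine to within 1.01%. For $a=0$, we have $B=1/e$ and $0.658<c^*<0.666$. The infinite-horizon regret therefore vanishes as $\delta\to1$, whereas deterministic paths lose at least $1/4$ when $a=0$. The policies that achieve this run short, randomly timed sales and return to the full price between them. We also give bounds that are tight up to a universal factor in every instance, and a polynomial-size linear program that approximates the regret for finite $N$. With strategic customers the regret is $B$ for every $N$ and $\delta$.

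*Key words:* dynamic pricing, minimax regret, randomized promotions, myopic consumers, robust optimization

## 1. Introduction

A firm that launches a product rarely knows what its customers will pay or when they will appear. The minimax regret criterion lets it plan prices without a prior on either quantity. Caldentey et al. (2017) solve this problem in continuous time and Liu (n.d.) solves it in discrete time, both for deterministic price paths. With myopic customers a decreasing path is optimal, and a large loss is unavoidable. If valuations range over $[0,1]$, the seller loses at least $1/4$, however long the season is and however often she changes prices.

This loss arises because nature can time the arrival against the path. Once the price is low, nature sends a customer who would have paid much more. While it stays high, nature keeps a customer with a lower valuation waiting. A seller who hides the dates of her sales may escape this dilemma, and Liu (n.d., Section 8) asks whether randomization reduces the regret. We show that it does, and we determine by how much when periods are short.

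### 1.1. Contributions

In Section 4 we study myopic customers. Our main result, Proposition 2, holds for a fixed valuation range and a discount factor close to one, and it covers all horizons at once. It identifies two regimes. In a short season the minimax regret is *exactly* $\delta^{N-1}B$, the loss that nature can force by sending the customer in the last period. In a long season it is asymptotic to $c^*(1-\delta)^{1/3}$. The regimes meet where these two quantities cross.

We characterize $c^*$ by a scheduling problem and locate it within a factor of $1.0101$ by a differential equation. We do not have a closed form for it. We also show that random *decreasing* paths keep a regret bounded away from zero, so the gain requires price increases as well as randomization.

Section 5 treats strategic customers, for whom one random price held throughout the season is optimal. Section 6 lets the period length go to zero. For a season of length $T$ and a discount rate $r$, the myopic regret with $a=0$ falls from the deterministic value $\max\{1/(1+e^{rT}),1/4\}$ to $e^{-1-rT}$. Section 7 discusses computation and mixed markets, and Section 8 concludes. Proofs are in the Appendix.

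## 2. Related Literature

The closest papers are Liu (n.d.), whose model we use, and Caldentey et al. (2017). The distinction between valuation regret and delay regret is theirs. Bergemann and Schlag (2008) solve the one-period problem with a random price, and their solution is an ingredient of ours. Kostadinov (2025) studies a regret-minimizing durable-good monopolist with and without commitment. Our result for strategic customers combines the one-period solution with the arguments of Stokey (1979) and Myerson (1981), and we include it only for comparison. We know of no earlier analysis of random paths for myopic customers in this model.

Recurring sales are familiar from models with known demand. Conlisk et al. (1984) and Besbes and Lobel (2015) obtain price cycles with forward-looking customers, and the latter identify nested sales. Liu and Cooper (2015) and Lobel (2020) obtain cycles with customers who wait for an affordable price. Chen et al. (2023) use random promotions to separate market segments. In our setting the random timing protects the seller against an adversarial arrival.

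Two techniques come from elsewhere. Our upper bound on $c^*$ adapts the power-of-two policies of Roundy (1985), in the randomized form of Teo and Bertsimas (2001). The recursion in Section 7 is in the spirit of the dynamic programs of Besbes and Lobel (2015) and Lobel (2020).

## 3. Model Description

The season has $N\in\{1,2,\dots\}\cup\{\infty\}$ periods and the discount factor is $\delta\in(0,1)$. A customer has a valuation $v\in[a,1]$, where $0\le a<1$, and an arrival period $\tau$. Setting the top valuation to one is a choice of units. We write
$$\varepsilon=1-\delta,\qquad w=1-a,$$
and we read $\delta^{N-1}$ as $0$ when $N=\infty$.

A *policy* is a probability distribution over price paths $p=(p_t)$, to which the seller commits. Nature knows the policy and chooses $(v,\tau)$ without seeing the realized path. This is the usual convention for randomized minimax regret, and it is essential: against a nature that sees the path, randomization has no value.

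The customer buys in period $d$, with $d=\infty$ and no payment if he never buys. We consider two behaviors.

- **Myopic consumer.** He buys in the first period $t\ge\tau$ with $p_t\le v$.
- **Strategic consumer.** He maximizes his discounted surplus $\delta^{d-1}(v-p_d)$ and breaks ties in favor of buying early.

A clairvoyant seller earns $\delta^{\tau-1}v$. The regret is therefore $\delta^{\tau-1}\mathcal L$, where $\mathcal L=v-\delta^{d-\tau}p_d\ge 0$ is the *loss* measured at arrival. With a myopic customer, the minimax regret is
$$R_N=\inf_{\text{policies}}\ \sup_{(v,\tau)}\ \delta^{\tau-1}\,\mathbb E[\mathcal L].$$
Moving each price to the nearest point of $[a,1]$ never hurts against a myopic customer, so we may assume that prices lie in this interval. Whenever a purchase occurs,
$$\mathcal L\le (v-p_d)+\varepsilon v(d-\tau).\tag{1}$$

The one-period problem is governed by
$$\hat a=\max\{a,1/e\},\qquad B=\hat a\ln(1/\hat a),$$
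which satisfies $w/e\le B\le w$.

**Lemma 1.** (Bergemann and Schlag 2008) *Let $Y$ have distribution function $1+\ln y$ on $[\hat a,1]$. Then $v-\mathbb E[Y\mathbb 1(Y\le v)]\le B$ for all $v\in[a,1]$, and no random price has a smaller worst-case regret.*

## 4. Selling to Myopic Customers

Among deterministic paths, a decreasing one is optimal (Liu n.d., Proposition 1). We first observe that mixing over such paths leaves a substantial regret.

**Proposition 1.** (Random markdowns) *Let $u=\max\{a,1/2\}$. For every $N$ and $\delta$, a policy whose paths are all weakly decreasing has worst-case regret at least $u(1-u)/2$.*

Consider instead a seller who normally charges $1$. Once every $P$ periods she runs a sale that descends through $m$ equally spaced prices, and she draws the phase of this cycle at random. Three losses arise.

1. A waiting customer pays less than his valuation by about $1/m$.
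2. His wait costs about $\varepsilon P$.
3. With probability about $m/P$ he arrives during a sale and may pay far too little.

These balance at order $\varepsilon^{1/3}$. The seller can improve the constant by nesting her sales, so that shallow ones occur more often than deep ones. The following definition describes such schedules, with time in units of $\varepsilon^{-2/3}$ periods and numbers of prices in units of $\varepsilon^{-1/3}$.

**Definition 1.** For an integer $J\ge1$, let $\eta=w/J$ and $b_j=a+j\eta$, and call $[b_j,b_{j+1})$ *band $j$*. A *calendar* with $J$ bands consists of a cycle length $\Theta>0$, finite sets of dates
$$\{\Theta\}\subseteq S_0\subseteq S_1\subseteq\dots\subseteq S_{J-1}\subset(0,\Theta],$$
and a real number $m_j(t)>0$ for each $j$ and each $t\in S_j$. Let $\ell_j(t)$ be the distance from $t\in S_j$ to the preceding point of $S_j\cup\{0\}$, and put
$$H_j=\frac1\Theta\sum_{t\in S_j}\frac{\ell_j(t)\,\eta}{2m_j(t)},\qquad L_j=\frac1\Theta\sum_{t\in S_j}\frac{\ell_j(t)^2}{2},\qquad Q_j=\frac1\Theta\sum_{t\in S_j}m_j(t).$$
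A *mixed calendar* is a finitely supported distribution over calendars with the same $J$. Its $H_j,L_j,Q_j$ are the corresponding averages, and its *cost* is
$$\Gamma=\max_{0\le j<J}\Big\{H_j+b_{j+1}L_j+\sum_{k\le j}(b_{j+1}-b_k)Q_k\Big\}.\tag{2}$$
We let $c^*=c^*(a)$ be the infimum of $\Gamma$ over all $J$ and all mixed calendars.

The set $S_j$ lists the sales that pass through band $j$, and $m_j(t)$ measures how many prices the sale at $t$ posts in that band. The three terms in (2) are the three losses above. Our main result shows that no policy does better asymptotically, and that the end of the season enters only through the term $\delta^{N-1}B$.

**Proposition 2.** (Minimax regret) *Fix $a\in[0,1)$ and $\gamma>0$. There is $\delta_0<1$ such that, for every $\delta\in[\delta_0,1)$ and every finite or infinite $N$,*
$$\max\{\delta^{N-1}B,\ (c^*-\gamma)\varepsilon^{1/3}\}\ \le\ R_N\ \le\ \max\{\delta^{N-1}B,\ (c^*+\gamma)\varepsilon^{1/3}\}.$$
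*In particular, for such $\delta$, we have $R_N=\delta^{N-1}B$ whenever $\delta^{N-1}B\ge(c^*+\gamma)\varepsilon^{1/3}$.*

The policy behind the upper bound follows a calendar with a random phase until period $N-2$. It ends with two correlated prices, the last of which is $Y$. In the short-season regime this policy is exactly optimal.

To evaluate $c^*$, consider the initial value problem
$$W''(v)=-\frac{v}{W(v)^2},\qquad W(a)=C,\qquad W'(a)=0.\tag{3}$$
Let $c_0=c_0(a)$ be the infimum of those $C>0$ for which (3) has a solution that is positive on all of $[a,1]$.

**Proposition 3.** (The constant) *For every $a\in[0,1)$,*
$$0<c_0\le c^*\le\kappa c_0,\qquad\text{where }\ \kappa=\frac{(2-\sqrt2)^{2/3}}{\ln 2}=1.01003\ldots$$
*For $a=0$, let $y$ solve the Airy equation $y''=-zy$ with $y(0)=1$ and $y'(0)=0$, and let $z_1$ be its first positive zero. Then $c_0=2^{-1/3}y'(z_1)^{-2}=0.6588\ldots$, so that $0.658<c^*(0)<0.666$.*

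The proof provides an explicit schedule. Up to rounding by powers of two, sales reach the price $v$ once every $\varepsilon^{-2/3}W(v)/v$ periods, and they pass it in steps of size $\varepsilon^{1/3}W(v)$. Shallow sales are thus frequent and finely graded, while deep sales are rare and coarse.

The threshold $\delta_0$ in Proposition 2 depends on $a$ and $\gamma$. The next result needs no threshold.

**Proposition 4.** (Bounds for every instance) *Let $x=\min\{w,(\varepsilon w^2)^{1/3}\}$. For all $a$, $\delta$ and $N$,*
$$\max\{\delta^{N-1}B,\ x/14\}\le R_N\le\delta^{N-1}B+7x.$$

## 5. Selling to Strategic Customers

A strategic customer would wait for the bottom of a sale, so the policies of Section 4 do not suit him.

**Proposition 5.** *Suppose the customer is strategic. He may observe the whole realized path, or he may know only the policy and the prices posted so far. In either case, for every $N$ and $\delta$, the minimax regret is $B$. It is attained by drawing $Y$ once and charging it in every period.*

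Repricing therefore has no value against a strategic customer once the seller can randomize. Against a myopic customer, in a long season with short periods, it removes almost all of the regret.

## 6. Continuous-Time Pricing

We return to myopic customers. Fix $a$ and a discount rate $r>0$, and divide a season of length $T$ into $N$ periods of length $\Delta=T/N$, so that $\delta=e^{-r\Delta}$.

**Corollary 1.** *For fixed $T>0$ and all sufficiently large $N$, we have $R_N=e^{-r(T-\Delta)}B$. Hence $R_N\to e^{-rT}B$.*

The deterministic limit is given by Liu (n.d., Proposition 8). For $a=0$ it is $\max\{1/(1+e^{rT}),1/4\}$, compared with $e^{-1-rT}$ here. In that paper's example with $a=0.5$, $T=9$ and $r=0.1$, randomization lowers the limiting regret from $0.25$ to about $0.141$.

In the deterministic limit, a season of length $\ln(3)/r$ is always long enough (Liu n.d., Corollary 3). A seller who randomizes benefits from much longer seasons.

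**Corollary 2.** (Length of the season) *Let $\Delta\to0$, and let $T$ depend on $\Delta$. Then $R_N/R_\infty\to1$ if and only if*
$$\liminf\Big(rT-\tfrac13\ln\frac1{r\Delta}\Big)\ge\ln\frac{B}{c^*}.$$

## 7. Extensions

### 7.1. Computing a Policy for a Given Instance

For a moderate discount factor, Proposition 4 determines the myopic regret only up to a constant factor. A linear program gives it to any accuracy.

**Proposition 6.** *Let $N$ be finite and $J\ge1$. There is a linear program of size $O(N^3J^2)$ in variables and constraints whose value $R^J$ satisfies $R^J\le R_N\le R^J+w/J$. For rational $a$ and $\delta$, a policy with regret at most $R^J+w/J$ can be found in time polynomial in $N$, $J$ and the encoding length of $(a,\delta)$.*

### 7.2. Markets with Both Kinds of Consumers

Suppose nature also chooses whether the customer is myopic or strategic. The two kinds act alike under a constant price. Proposition 5 therefore shows that the minimax regret is again $B$, and that the constant price $Y$ remains optimal. The vanishing regret of Section 4 depends on the seller knowing that her customers are myopic.

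## 8. Concluding Remarks

Randomization changes both the value and the form of robust pricing for myopic customers. With short periods, recurring sales at unpredictable dates replace the single markdown. The remaining regret is the larger of a last-period term and a term of order $(1-\delta)^{1/3}$.

The exact value of $c^*$ within the interval of Proposition 3 remains open, as does a closed form for $R_N$ at moderate discount factors. It would also be useful to know how much of the gain survives when inventory is limited, or when customers can learn the phase of the cycle before they arrive.

## References

Bergemann, D., K. Schlag. 2008. Pricing without priors. *J. Eur. Econom. Assoc.* 6(2–3) 560–569.

Besbes, O., I. Lobel. 2015. Intertemporal price discrimination: Structure and computation of optimal policies. *Management Sci.* 61(1) 92–110.

Caldentey, R., Y. Liu, I. Lobel. 2017. Intertemporal pricing under minimax regret. *Oper. Res.* 65(1) 104–129.

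Chen, H., M. Hu, J. Wu. 2023. Intertemporal price discrimination via randomized promotions. *Manufacturing Service Oper. Management* 25(3).

Conlisk, J., E. Gerstner, J. Sobel. 1984. Cyclic pricing by a durable goods monopolist. *Quart. J. Econom.* 99(3) 489–505.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer.

Kostadinov, R. 2025. Regret in durable-good monopoly. Manuscript, McMaster University.

Liu, Ying. n.d. Robust pricing in discrete time. Manuscript, New York University.

Liu, Yan, W. L. Cooper. 2015. Optimal dynamic pricing with patient customers. *Oper. Res.* 63(6) 1307–1319.

Lobel, I. 2020. Dynamic pricing with heterogeneous patience levels. *Oper. Res.* 68(4) 1038–1046.

Myerson, R. B. 1981. Optimal auction design. *Math. Oper. Res.* 6(1) 58–73.

Polyanin, A. D., V. F. Zaitsev. 2003. *Handbook of Exact Solutions for Ordinary Differential Equations*, 2nd ed. Chapman & Hall/CRC.

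Roundy, R. 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Sci.* 31(11) 1416–1430.

Stokey, N. L. 1979. Intertemporal price discrimination. *Quart. J. Econom.* 93(3) 355–371.

Teo, C.-P., D. Bertsimas. 2001. Multistage lot sizing problems via randomized rounding. *Oper. Res.* 49(4) 599–608.

## Appendix

**Proof of Lemma 1.** For $v\ge\hat a$ we have $\mathbb E[Y\mathbb 1(Y\le v)]=\hat a(1+\ln\hat a)+(v-\hat a)=v-B$. If $a\le v<\hat a$, then $\hat a=1/e=B$ and the regret is $v<B$.

Conversely, draw the valuation from the prior
$$\Pr(\text{valuation}\ge v)=\hat a/v,\qquad v\in[\hat a,1].\tag{4}$$
Its mean is $\hat a+B$, and no price earns more than $\hat a$ against it. ∎

**Proof of Proposition 1.** Let $t$ be the first period with $\delta^t\le1/2$, or let $t=N$ if there is none. Then $\delta^{t-1}\ge1/2$. Let $R$ be the worst-case regret and $q=\Pr(p_t\le u)$.

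The type $(1,t)$ gives $R\ge q(1-u)/2$. If $p_t>u$, the type $(u,1)$ buys after period $t$ or never, so $R\ge(1-q)u/2$. Hence $1\le 2R/(1-u)+2R/u$, which is the claim. ∎

The proof of Proposition 2 uses three lemmas. The first ends the season, the second turns a calendar into a policy, and the third turns an arbitrary policy into a calendar.

Call an infinite-horizon policy *$(g,P)$-regular* if every type satisfies $d\le\tau+P-1$ surely and $\mathbb E[\mathcal L]\le g$.

**Lemma 2.** *There is $\zeta>0$, depending only on $a$, with the following property. If a $(g,P)$-regular policy exists, then for every $N$:*

*(a) $R_N\le\delta^{N-1}B+g+\varepsilon(P-1)$;*

*(b) if $g+2\varepsilon P\le\zeta$, then $R_N\le\max\{\delta^{N-1}B,g\}$.*

**Proof.** The cases $N=\infty$ and $N=1$ are immediate, so let $2\le N<\infty$.

(a) Follow the regular policy until period $N-1$ and post $Y$ in period $N$. Arrivals with $N-\tau\ge P$ are unaffected. A later arrival either buys before period $N$, with unchanged regret, or has regret $\delta^{\tau-1}v-\delta^{N-1}Y\mathbb 1(Y\le v)$. Both quantities are nonnegative, so his regret is at most their sum. By Lemma 1 its mean is at most
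$$g+(\delta^{\tau-1}-\delta^{N-1})+\delta^{N-1}B\le g+\varepsilon(P-1)+\delta^{N-1}B.$$

(b) We first design the last two prices. Put $x_0=\max\{a,\hat a-B/4\}$ and $x_1=\hat a+B/4<1$. With probability $q$, independently of $Y$, let $X=x_0$. Otherwise let $X=\max\{x_1,Y\}$.

Let $Z$ be the undiscounted payment of a myopic customer with valuation $v$ who is offered $X$ and then $Y$. There are three cases.

- If $v<x_0$, then $a<\hat a$, so $\hat a=B$ and $\mathbb E[v-Z]\le v\le3B/4$.
- If $x_0\le v<x_1$, he pays $x_0$ in the first branch and declines $X$ in the second. Thus $\mathbb E[v-Z]\le qB/2+(1-q)B$.
- If $v\ge x_1$, his payment in the second branch is $Y\mathbb 1(Y\le v)+(x_1-Y)^+$. Thus $\mathbb E[v-Z]\le q+(1-q)\big(B-\mathbb E(x_1-Y)^+\big)$.

Since $x_1>\hat a$, we have $\mathbb E(x_1-Y)^+>0$. A small $q>0$ therefore gives a $\zeta>0$ with $\mathbb E[v-Z]\le B-\zeta$ for every $v$.

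Now follow the regular policy until period $N-2$, and then post $X$ and $Y$. Let $s=N-\tau$. If $s=0$, the regret is at most $\delta^{N-1}B$. If $s>P$, the customer buys by period $N-2$ and the regret is at most $g$.

If $1\le s\le P$, the loss is either unchanged or at most $v-\delta^sZ\le v-Z+\varepsilon s$. Adding the two possibilities as in part (a),
$$\mathbb E[\mathcal L]\le g+B-\zeta+\varepsilon s\le B-\varepsilon s\le\delta^sB.$$
The regret is then at most $\delta^{\tau-1}\delta^sB=\delta^{N-1}B$. ∎

In the next two lemmas, $\sigma=\varepsilon^{-1/3}$ and asymptotic notation refers to $\sigma\to\infty$.

**Lemma 3.** *Fix a mixed calendar with cost $\Gamma$. There are $(g,P)$-regular policies with $g=(\Gamma+o(1))/\sigma$ and $P=O(\sigma^2)$.*

**Proof.** Draw a calendar from the mixture, and draw $\xi$ uniformly from $[0,1)$. One cycle of the policy lasts $\lceil\Theta\sigma^2\rceil$ periods and contains a sale for each date $t\in S_{J-1}$.

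For every $j$ with $t\in S_j$, put $n=\lceil\sigma m_j(t)\rceil$, and include in the sale at $t$ the prices
$$b_j\quad\text{and}\quad b_j+(k+\xi)\eta/n,\qquad k=0,\dots,n-1.$$
The sale posts its prices in decreasing order, one per period, and ends in period $\lceil t\sigma^2\rceil$ of the cycle. Each sale lasts $O(\sigma)$ periods, so for large $\sigma$ the sales are disjoint and fit in the cycle. In all other periods the price is $1$. Repeat the cycle forever, starting at an independent, uniformly distributed phase.

Every cycle contains the price $a$, so each customer buys within $P=O(\sigma^2)$ periods.

Fix $\tau$ and a valuation $v$ in band $j$, and condition on the calendar. Let $t$ be the date of the first sale from $S_j$ that ends in or after period $\tau$. This date is independent of $\xi$, and it takes each value $t\in S_j$ with probability $\ell_j(t)/\Theta+o(1)$. The customer buys by the end of that sale, so
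$$\mathbb E[\varepsilon v(d-\tau)]\le\varepsilon b_{j+1}\sigma^2(L_j+o(1))=(b_{j+1}L_j+o(1))/\sigma.$$

If $p_\tau\le v$, he pays $p_\tau$. The price $p_\tau$ lies in band $k$ with probability $(Q_k+o(1))/\sigma$, so
$$\mathbb E(v-p_\tau)^+\le\frac1\sigma\Big(\sum_{k\le j}(b_{j+1}-b_k)Q_k+o(1)\Big).$$

Suppose instead that $p_\tau>v$. Sales outside $S_j$ stay at or above $b_{j+1}>v$, and prices decrease within a sale. He therefore pays the highest price not exceeding $v$ in the sale at $t$. That price is at least the largest point not exceeding $v$ in the lattice $b_j+(\mathbb Z+\xi)\eta/n$. The distance from $v$ to this point has mean $\eta/(2n)\le\eta/(2\sigma m_j(t))$. This case thus adds at most $(H_j+o(1))/\sigma$ to $\mathbb E[v-p_d]$.

Add the three bounds, apply (1), and average over the finitely many calendars. The result is $\mathbb E[\mathcal L]\le(\Gamma+o(1))/\sigma$, uniformly in $(v,\tau)$. A customer with $v=1$ buys on arrival, and the second bound with $j=J-1$ covers him. ∎

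**Lemma 4.** $\liminf_{\delta\to1}\sigma R_\infty\ge c^*$.

**Proof.** Fix integers $K\ge1$ and $J>K+4$. Put $\Lambda=\lceil\sigma^{3/2}\rceil$ and $M=\Lambda\lceil\sigma\rceil$, so that $\delta^M\to1$. Consider any infinite-horizon policy with prices in $[a,1]$ and worst-case regret $R$. All $o(1)$ terms below are uniform over policies and paths.

*Step 1: a lower bound on the loss.* Let $\tau\le M$ and let $v$ lie in band $j$. Write
$$\mathcal L=\delta^{d-\tau}(v-p_d)+v(1-\delta^{d-\tau}),$$
and note that $1-\delta^k\ge\varepsilon k\delta^M$ for $0\le k\le M$. If $p_\tau<b_j$, then $d=\tau$. It follows that $\mathcal L\ge\delta^M(A_1+A_2+A_3)$, where
$$A_1=(v-\max\{p_d,b_j\})\mathbb 1(d\le M),\quad A_2=\varepsilon b_j(\min\{d,M\}-\tau),\quad A_3=(b_j-p_\tau)^+.$$
Since $\mathbb E[\mathcal L]\le\delta^{-M}R$, we obtain
$$\mathbb E[A_1+A_2+A_3]\le\delta^{-2M}R.\tag{5}$$

*Step 2: the calendar of a path.* Split $\{1,\dots,M\}$ into consecutive blocks of length $\Lambda$. In each block, mark the first period in which the block's lowest price is posted. Let $\tilde S_j$ consist of $M$ and all marked periods with price at most $b_j$. These sets are nested, and each has at most $M/\Lambda+1$ elements.

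For $t\in\tilde S_j$, let $t'$ be the preceding point of $\tilde S_j\cup\{0\}$, and call $(t',t]$ a *gap* of $\tilde S_j$. Let $n_j(t)$ count the periods of this gap whose price lies in $(b_j,b_{j+1}]$. Define a calendar by $\Theta=M/\sigma^2$, $S_j=\tilde S_j/\sigma^2$, and
$$m_j(t/\sigma^2)=\frac{n_j(t)+1}{\sigma}\quad(t<M),\qquad m_j(\Theta)=\sigma^{1/4}.$$

Fix the path and an index $j\le J-2$. Let a bar denote the average over $\tau$ uniform on $\{1,\dots,M\}$ and $v$ uniform on band $j$. We bound the three averages in turn.

(i) Suppose $\tau$ lies in a gap $(t',t]$ of $\tilde S_j$ with $t<M$. Then $d\le t$, and $\max\{p_d,b_j\}$ is either $b_j$ or one of the $n_j(t)$ counted prices. These prices cut the band into at most $n_j(t)+1$ intervals. By the Cauchy–Schwarz inequality, the mean distance from $v$ to the left end of its interval is at least $\eta/(2(n_j(t)+1))$. The last gap contributes at most $\eta/(2\sigma^{1/4})$ to $H_j$. Hence
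$$\sigma\bar A_1\ge H_j-o(1).$$

(ii) Let $(t',t]$ be a gap of $\tilde S_{j+1}$ of length $\ell$, and let $t'+\Lambda\le\tau\le t-\Lambda$. We claim that $d>t-\Lambda$. Otherwise the marked period in the block of $d$ would have price at most $p_d<b_{j+1}$ and would lie strictly between $t'$ and $t$, which is impossible.

The sum of $\min\{d,M\}-\tau$ over the gap is therefore at least $((\ell-2\Lambda)^+)^2/2\ge\ell^2/2-2\Lambda\ell$. Summing over gaps gives
$$\sigma\bar A_2\ge b_j\big(L_{j+1}-2\Lambda/\sigma^2\big)=b_jL_{j+1}-o(1).$$

(iii) Let $\nu_k$ be the number of periods up to $M$ whose price lies in $(b_k,b_{k+1}]$. Then $\bar A_3\ge\sum_{k<j}(b_j-b_{k+1})\nu_k/M$, while
$$Q_k\le\frac{\sigma\nu_k}{M}+\frac{\sigma|\tilde S_k|}{M}+\frac{\sigma^{9/4}}{M}=\frac{\sigma\nu_k}{M}+o(1).$$
Hence $\sigma\bar A_3\ge U_j-o(1)$, where $U_j=\eta\sum_{k<j}(j-1-k)Q_k$.

For a given $\sigma$, only finitely many calendars can arise, so the policy induces a mixed calendar. From now on $H_j,L_j,Q_j,U_j$ refer to this mixture. Put $D_j=b_jL_{j+1}$. Taking expectations and using (5),
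$$H_j+D_j+U_j\le\delta^{-2M}\sigma R+o(1),\qquad 0\le j\le J-2.\tag{6}$$

*Step 3: aligning the indices.* The indices in (6) differ slightly from those in (2), and we remove the difference by averaging over shifts. Let $J'=J-K-4$ and $\lambda=J/J'$. Draw $s$ uniformly from $\{2,\dots,K+1\}$, and form a calendar with $J'$ bands by setting $S'_j=S_{j+s}$ and $m'_j=m_{j+s}$.

The new bands have width $\lambda\eta$, and their endpoints satisfy $b'_{j+1}\le\lambda b_{j+1}\le\lambda b_{j+s-1}$. Given $s$, the three terms of (2) for band $j$ therefore satisfy
$$H'_j=\lambda H_{j+s},\qquad b'_{j+1}L'_j\le\lambda D_{j+s-1},$$
$$\sum_{k\le j}(b'_{j+1}-b'_k)Q'_k=\lambda\eta\sum_{k\le j}(j+1-k)Q_{k+s}\le\lambda U_{j+s+2}.$$
All terms are nonnegative, and all indices on the right lie between $j+1$ and $j+K+3\le J-2$. Averaging over $s$ bounds the sum of the three terms by
$$\frac\lambda K\sum_{i=j+1}^{j+K+3}(H_i+D_i+U_i).$$
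By (6) and the definition of $c^*$,
$$c^*\le\frac{J}{J-K-4}\cdot\frac{K+3}{K}\,\big(\delta^{-2M}\sigma R+o(1)\big).$$
Take the infimum over policies. Then let $\delta\to1$, $J\to\infty$ and $K\to\infty$, in this order. ∎

**Proof of Proposition 2.** For finite $N$, a customer who arrives in period $N$ faces a single random price. Lemma 1 then gives $R_N\ge\delta^{N-1}B$.

Next, repeat an $N$-period path periodically. A customer arriving in period $kN+s$, with $1\le s\le N$, has at most $\delta^{kN}$ times the original regret of an arrival in period $s$. Hence $R_N\ge R_\infty$. With Lemma 4, these two facts give the lower bound, with a threshold that does not depend on $N$.

For the upper bound, fix a mixed calendar of cost less than $c^*+\gamma$. For $\delta$ close to one, Lemma 3 provides a $(g,P)$-regular policy with $g=(c^*+\gamma)\varepsilon^{1/3}$ and $\varepsilon P=O(\varepsilon^{1/3})$. Eventually $g+2\varepsilon P\le\zeta$, and Lemma 2(b) then applies to every $N$. ∎

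**Proof of Proposition 3.** A positive solution of (3) is weakly decreasing and satisfies
$$W(v)+\int_a^v(v-u)\frac{u}{W(u)^2}\,du=C.\tag{7}$$
At $v=1$ this gives $C^3\ge\int_a^1(1-u)u\,du$, so $c_0>0$.

*Lower bound.* Take a mixed calendar of cost $\Gamma$, and fix $j$. Draw a calendar from the mixture, and then a date $t\in S_j$ with probability $\ell_j(t)/\Theta$. The numbers $H_j$, $L_j$ and $Q_j$ are the means of $\eta/(2m_j(t))$, $\ell_j(t)/2$ and $m_j(t)/\ell_j(t)$. These three variables have constant product $\eta/4$, so Hölder's inequality gives $H_jL_jQ_j\ge\eta/4$.

Let $\rho=Q_j/\eta$ on band $j$, and define
$$V(v)=\Gamma-\int_a^v(v-u)\rho(u)\,du.$$
For $v$ in band $j$, (2) yields
$$V(v)\ge H_j+vL_j\ge2\sqrt{vH_jL_j}\ge\sqrt{v/\rho(v)}.$$
Thus $V>0$ and $\rho(v)\ge v/V(v)^2$ on $[a,1)$.

Let $W$ solve (3) with $C>\Gamma$. As long as $W\ge V$ on $[a,v]$, equation (7) gives
$$W(v)-V(v)=C-\Gamma+\int_a^v(v-u)\Big(\rho(u)-\frac u{W(u)^2}\Big)du\ge C-\Gamma.$$
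By continuity, $W$ never meets $V$ and stays at or above $C-\Gamma>0$. It therefore extends to all of $[a,1]$. Hence $c_0\le\Gamma$, and so $c_0\le c^*$.

*Upper bound.* Let $W$ solve (3) and be positive on $[a,1]$, and write $W_j=W(b_{j+1})$. Put
$$\mu=\int_0^12^{-\theta/2}d\theta=\frac{2-\sqrt2}{\ln2},\qquad\nu=\int_0^12^\theta d\theta=\frac1{\ln2},\qquad\alpha=\frac\kappa\nu,\qquad\beta=\frac\kappa\mu,$$
and note that $\kappa^3=\mu^2\nu$.

Draw $\xi$ uniformly from $[0,1)$. Let $\ell_j$ be the smallest element of $2^{\xi+\mathbb Z}$ that is at least $\alpha W_j/b_{j+1}$. Then $\ell_j=2^{\theta_j}\alpha W_j/b_{j+1}$ with $\theta_j$ uniform on $[0,1)$. Because $W_j/b_{j+1}$ decreases in $j$, each $\ell_j$ is an integer multiple of $\ell_{j+1}$.

We obtain a calendar by taking $\Theta=\ell_0$, letting $S_j$ be the multiples of $\ell_j$ in $(0,\Theta]$, and setting $m_j=2^{\theta_j/2}\eta/(\beta W_j)$. Averaging over $\xi$ gives
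$$H_j=\frac{\beta\mu W_j}{2}=\frac{\kappa W_j}2,\qquad b_{j+1}L_j=\frac{\alpha\nu W_j}{2}=\frac{\kappa W_j}2,\qquad Q_j=\frac{\mu\eta b_{j+1}}{\alpha\beta W_j^2}=\frac{\kappa\eta b_{j+1}}{W_j^2}.$$
These are means of a bounded random vector in $\mathbb R^{3J}$, so finite mixtures approximate them arbitrarily well. Consequently
$$c^*\le\kappa\max_j\Big\{W(b_{j+1})+\sum_{k\le j}(b_{j+1}-b_k)\frac{b_{k+1}}{W(b_{k+1})^2}\,\eta\Big\}.$$
The sums are Riemann sums for the integral in (7). As $J\to\infty$, the expression in braces tends to $C$ uniformly in $j$. Hence $c^*\le\kappa C$, and so $c^*\le\kappa c_0$.

*The case $a=0$.* Equation (3) is an Emden–Fowler equation with a known parametric solution (see Polyanin and Zaitsev 2003), which we verify directly. On $[0,z_1)$ set
$$v=2^{1/3}(zy^2+y'^2),\qquad W=y^2.$$
Then $dv/dz=2^{1/3}y^2$, $dW/dv=2^{2/3}y'/y$, and $d^2W/dv^2=-v/W^2$. This is the solution with $C=1$, and it reaches zero at $v_1=2^{1/3}y'(z_1)^2$.

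The solution for general $C$ is $v\mapsto CW(v/C)$, so $c_0=1/v_1$. The series $y=1-z^3/6+z^6/180-z^9/12960+\cdots$ gives $z_1=1.9863\ldots$ and $y'(z_1)=-1.0976\ldots$, and hence $c_0=0.6588\ldots$ ∎

**Proof of Proposition 4.** *Upper bound.* Let $m=\lceil w/x\rceil$ and $P=m^2$. In the last $m$ periods of a cycle of length $P$, post the prices $a+kw/m$ for $k=m-1,\dots,0$. Post $1$ in the other periods, and draw the phase uniformly. Then
$$\mathbb E(v-p_\tau)^+\le\frac{w(m+1)}{2m^2}\le x.$$
A customer who does not buy on arrival pays within $w/m\le x$ of his valuation. The mean wait is at most $(P-1)/2$.

If $m=1$, then $P-1=0$. Otherwise $x^3=\varepsilon w^2$, and $\varepsilon(P-1)\le3\varepsilon(w/x)^2=3x$. By (1) the policy is $(3.5x,P)$-regular, and Lemma 2(a) gives the upper bound.

*Lower bound.* The inequalities $R_N\ge\delta^{N-1}B$ and $R_N\ge R_\infty$ were shown in the proof of Proposition 2 for every $\delta$. It remains to bound $R_\infty$. Let $M=\lceil x/(2\varepsilon)\rceil$. Then
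$$\delta^{M-1}\ge1-x/2\ge1/2,\qquad1-\delta^M\ge1-e^{-x/2}\ge x/3,\qquad M\le(w/x)^2.$$
The last inequality holds because $x/\varepsilon=(w/x)^2\ge1$ when $\varepsilon\le w$, while $M=1$ and $x=w$ otherwise.

Take a policy with worst-case regret $R$, and let $n$ count the periods $t\le M$ with $p_t\le a+w/2$. The types $(1,t)$ give $\Pr(p_t\le a+w/2)\le4R/w$ for each $t\le M$. Hence $\mathbb E[n]\le4Rw/x^2$.

Now let $\tau=1$, and draw $v$ uniformly from $[a+w/4,a+w/2]$, so that $v\ge1/4$. If the customer has not bought by period $M$, the regret is at least $v(1-\delta^M)\ge x/12$. If he has, it is at least $x/12$ unless $v$ exceeds one of the $n$ counted prices by less than $x/12$. This exception has probability at most $(x/12)\mathbb E[n]/(w/4)\le4R/(3x)$. Thus $R\ge x/12-R/9$, which gives $R\ge3x/40>x/14$. ∎

**Proof of Proposition 5.** Under the constant price $Y$, the customer buys on arrival if $Y\le v$ and never buys otherwise. By Lemma 1 the regret is at most $B$.

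Conversely, take any policy and let $\tau=1$. Let $u(v)\ge0$ be the customer's expected discounted surplus, and let $q(v)=\mathbb E[\delta^{d-1}]\in[0,1]$. In either information structure, each valuation can imitate the purchase rule of any other. So $u$ is convex, with subgradient $q$.

For $v\ge\hat a$, the expected discounted payment is therefore
$$vq(v)-u(v)\le vq(v)-\int_{\hat a}^vq(s)\,ds.$$
The prior (4) has density $\hat a/v^2$ on $[\hat a,1)$ and an atom of mass $\hat a$ at $1$. Under it, the mean of the right side is $\hat aq(1)\le\hat a$. The mean valuation is $\hat a+B$, so the regret is at least $B$. ∎

**Proof of Corollaries 1 and 2.** We have $\varepsilon\sim r\Delta$ and $\delta^{N-1}=e^{-r(T-\Delta)}$. For fixed $T$, the term $\delta^{N-1}B$ stays above $e^{-rT}B$ while $\varepsilon^{1/3}\to0$. The exact regime of Proposition 2 then gives Corollary 1.

In general, Proposition 2 gives
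$$\frac{R_N}{R_\infty}=(1+o(1))\max\Big\{1,\ \frac{e^{-rT}B}{c^*(r\Delta)^{1/3}}\Big\},$$
which implies Corollary 2. ∎

**Proof of Proposition 6.** Let $R^J$ be the value of the finite game in which prices and valuations lie in $\{b_0,\dots,b_J\}$. Rounding prices up to this grid does not change when a grid valuation buys, and it raises his payment. Hence $R^J\le R_N$. Against grid prices, a valuation in band $j$ behaves like $b_j$, so $R_N\le R^J+\eta$.

Let nature put probability $\pi(i,\tau)$ on the type $(b_i,\tau)$. It is harmless to allow also the price $b_{J+1}>1$, which is dominated by the price $1$. Put $\omega_t=\delta^{t-1}$ for $t\le N$, and $\omega_{N+1}=0$.

For $1\le s\le t\le N+1$ and $j\le i$, let $F(s,t,i,j)$ be the largest expected discounted revenue from the types with arrival in $[s,t)$ and valuation at least $b_i$. The maximum is over prices in $[s,t)$ that are all at least $b_i$, given that period $t$ has price $b_j$. Thus $F=0$ if $s=t$ or $i=J+1$. Otherwise, $F(s,t,i,j)$ is the largest of
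$$F(s,t,i+1,j)+\omega_tb_j\sum_{s\le\tau<t}\pi(i,\tau)$$
and
$$F(s,k,i,i)+\omega_kb_i\sum_{l\ge i}\pi(l,k)+F(k+1,t,i,j),\qquad s\le k<t.$$
The first expression covers paths that never post $b_i$ in $[s,t)$, so that valuation $b_i$ waits until period $t$. The second covers paths with $p_k=b_i$, so that all relevant types who have arrived by period $k$ buy by then.

The seller's best revenue against $\pi$ is $F(1,N+1,0,0)$. By the minimax theorem,
$$R^J=\max_\pi\Big\{\sum_{i,\tau}\pi(i,\tau)\,\omega_\tau b_i-F(1,N+1,0,0)\Big\}.$$
The recursion is monotone in $F$. We may therefore treat the values of $F$ as variables, each constrained to be at least the expressions that define it. This gives a linear program with $O(N^2J^2)$ variables and $O(N^3J^2)$ constraints.

Finally, the recursion finds a best path against any $\pi$ in polynomial time. It is thus a separation oracle for nature's linear program, which has one constraint for each path. A linear program with a polynomial-time separation oracle can be solved in polynomial time, together with an optimal dual solution (Grötschel et al. 1988, Chapter 6). That dual solution is an optimal mixture of paths in the finite game. ∎
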